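\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lmin}{\lambda_{\min}}

\title{One Statistic at a Time: A Scalar Proof of the PROBES Guarantee
for Differentially Private OLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PROBES mechanism of Harini S and Tandon estimates the
$K=(p+1)(p+4)/2$ sufficient statistics of ordinary least squares (OLS) on
$p$ bounded features from one Laplace release. Its accuracy theorem bounds,
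with high probability, the errors in the Gram matrix and in the regression
coefficients. The existing proof uses the matrix Laplace-transform
inequality, and through it Lieb's concavity theorem. We prove the same
theorem, with identical constants, from a scalar Chernoff bound, a union
bound over the $K$ statistics and the triangle inequality. The argument
controls the Gram error in Frobenius norm, which is stronger than the
original operator-norm statement. Privacy, unbiasedness and the exact
variances are also proved here, so the account is self-contained.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression fitted to personal records can disclose those records, and
differential privacy (DP)~\cite{dmns} limits this disclosure. For OLS it is
enough to privatise $X^\top X$ and $X^\top\bm y$ and then solve the normal
equations. PROBES~\cite{probes} does so by spreading each record over
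$2\cdot3^p$ Bernstein cells, adding Laplace noise to the cell totals, and
reading off every statistic as a weighted sum of noisy cells.

\paragraph{The result to be proved.}
The guarantee for PROBES has two layers. The first says that the release is
$\eps$-DP and gives unbiased estimates with explicit variances
\cite[\S5 and Theorem~B.3]{probes}. The second, which builds on the first,
is the full-tensor high-probability bound on the error of the regression
\cite[Theorem~D.2]{probes}. We regard the latter as the main theorem, and
we prove both layers in full.

Different statistics share cells, so the entries of the noisy Gram matrix
are dependent. Harini S and Tandon handle this by writing its error as a sum
of independent random matrices, one per cell, and deriving a matrix
Bernstein inequality for such sums. This suggests a question:

\begin{quote}
\itshape Is matrix concentration needed, or do tail bounds for the
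individual statistics already give the theorem with the same constants?
\end{quote}

\paragraph{The entrywise insight.}
The individual bounds suffice. The error in one statistic is a sum of
independent Laplace variables with a weight vector $a$ whose entries lie in
$[0,1]$. Its magnitude is at most $(2\|a\|_2\sqrt u+u)/\eps$, except with
probability $2\exp(-u)$. A union bound, for which dependence is irrelevant,
makes these estimates simultaneous. Taking Euclidean norms over the entries
then produces the two terms of the bound in~\cite{probes} exactly.

\medskip
\noindent The paper contributes the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{A scalar proof of the main theorem
(\S\ref{ssec:tail}, \S\ref{ssec:main}).}
The only concentration result used is Lemma~\ref{lem:tail}, which we prove
in a few lines from Markov's inequality. The hypotheses and constants are
unchanged, and the operator norm is strengthened to the Frobenius norm.
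\item \textbf{An optional refinement (\S\ref{sec:refine}).}
A classical moment comparison, used in place of the union bound, removes
$p$ from the logarithmic factor.
\end{enumerate}

\paragraph{Roadmap.}
\S\ref{sec:related} reviews earlier work and \S\ref{sec:prelim} fixes the
setting. \S\ref{sec:foundations} gives two one-variable lemmas, from which
\S\ref{sec:probes} derives the PROBES guarantee. \S\ref{sec:refine} presents
the refinement and \S\ref{sec:conclusion} closes the paper.
Appendix~\ref{app:bernstein} proves the monomial identity.

\section{Related Work}
\label{sec:related}

Private OLS by \textbf{sufficient-statistic perturbation} was analysed by
Sheffet~\cite{sheffet} and Wang~\cite{wang}, among others. The use of
\textbf{simplex encodings} under add/remove adjacency appears in the mean
estimators of Kulesza et al.~\cite{kulesza} and Fitzsimons et
al.~\cite{fitzsimons}. The B\'ezier mechanism of Takakura et
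al.~\cite{takakura} releases higher moments in the Bernstein basis. That
work proves unit sensitivity, including for tensor products, and analyses
mean squared errors. Harini S and Tandon treat simple regression
in~\cite{dprss,onerelease} and multivariate regression in~\cite{probes}.
The mechanism and the theorem studied here are theirs, and we keep their
variance count and deterministic perturbation step. Theirs is the only
earlier proof of the theorem that we know of.

On the probabilistic side, that proof rests on \textbf{matrix
concentration}, namely Tropp's master tail bound
\cite[Theorem~3.6]{tropp}, which is deduced from Lieb's
theorem~\cite{lieb}. One could instead quote a Hilbert-space Bernstein
inequality, such as that of Pinelis and Sakhanenko~\cite{pinelis}, but this
too leaves the main step to a multivariate concentration theorem.

\textbf{Scalar tail bounds} for weighted Laplace sums are standard. Versions
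appear in the privacy literature in Chan et al.~\cite{chan} and Gupta et
al.~\cite{gupta}, and Li and Tkocz~\cite{li} give upper and lower bounds
with matching leading terms. Lemma~\ref{lem:tail} is the usual sub-gamma
bound~\cite[\S2.4]{blm}, and is the $1\times1$ case of the inequality
derived in~\cite{probes}. Taking a union bound over noisy queries is equally
familiar~\cite{dworkroth}. We claim none of these tools as new. Our
observation is that they yield the PROBES theorem with no loss.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
A dataset $D$ consists of $n$ records $(\bm x_i,y_i)\in[0,1]^p\times[0,1]$,
where $p\ge1$. The dataset is fixed, and probabilities refer to the added
noise. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$,
$\|\cdot\|_\op$ and $\|\cdot\|_F$. We put $[z]_+=\max\{z,0\}$ and $0^0=1$.
The law $\Lap(\gamma)$ has density $\exp(-|z|/\gamma)/(2\gamma)$, mean $0$
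and variance $2\gamma^2$. For $Z\sim\Lap(1)$ and $|t|<1$, integration gives
\begin{equation}
 \E\exp(tZ)=\frac12\Bigl(\frac1{1-t}+\frac1{1+t}\Bigr)=\frac1{1-t^2}.
 \label{eq:mgf}
\end{equation}

\subsection{Differential Privacy}
\begin{definition}[Pure DP~\cite{dmns}]
Two datasets are \emph{neighbours} if one is the other with a single record
added. A mechanism $\mathcal M$ is \emph{$\eps$-DP} if
$\Pr[\mathcal M(D)\in T]\le\exp(\eps)\Pr[\mathcal M(D')\in T]$ for all
neighbours $D,D'$ and all measurable $T$.
\end{definition}

Suppose that $\|f(D)-f(D')\|_1\le1$ for all neighbours, and add independent
$\Lap(1/\eps)$ noise to the coordinates of $f$. By the triangle inequality,
the two output densities have ratio at most $\exp(\eps)$ everywhere. The
release, and hence every function of it, is therefore $\eps$-DP. This is
the \emph{Laplace mechanism}~\cite{dmns}.

\subsection{OLS Statistics and the Regularised Solve}
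\label{ssec:ols}
Let $X$ have rows $(1,x_{i1},\dots,x_{ip})$, and put $G=X^\top X$ and
$\bm b=X^\top\bm y$. The upper triangle of $G$ and the vector $\bm b$
together contain $K=(p+1)(p+4)/2$ statistics. In statements about
coefficients we assume, as in~\cite{probes}, that $\lmin(G)\ge n\kappa>0$,
and we write $\bm\theta=G^{-1}\bm b$. Since $X\bm\theta$ is an orthogonal
projection of $\bm y$,
\begin{equation}
 n\kappa\|\bm\theta\|_2^2\le\|X\bm\theta\|_2^2\le\|\bm y\|_2^2\le n,
 \qquad\text{so}\qquad \|\bm\theta\|_2\le1/\sqrt\kappa.
 \label{eq:theta}
\end{equation}
Given estimates $G+E$ and $\bm b+\bm e$, with $E$ symmetric, and any
$\rho>0$, the regularised solve of~\cite{probes} is
\begin{equation}
 s=\rho+[-\lmin(G+E)]_+,\qquad A=G+E+sI,\qquad
 \hat{\bm\theta}=A^{-1}(\bm b+\bm e).
 \label{eq:solve}
\end{equation}
By the choice of $s$ we have $\lmin(A)\ge\rho$, so $A$ is invertible and
$\|A^{-1}\|_\op=1/\lmin(A)$.

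\section{Bernstein and Laplace Foundations}
\label{sec:foundations}

\subsection{Recovery Weights}
\begin{definition}[Basis, weights and variance factors]
For integers $d\ge1$ and $0\le k,m\le2d$, set
\[
 \beta_k(x)=\binom{2d}{k}x^k(1-x)^{2d-k},\qquad
 w_{m,k}=\binom km\Big/\binom{2d}m,\qquad
 \sigma_{m,d}^2=\sum_{k=0}^{2d}w_{m,k}^2,
\]
where $\binom km=0$ for $k<m$. Note that $0\le w_{m,k}\le1$.
\end{definition}

\begin{lemma}[Monomial identity]
\label{lem:bernstein}
For $x\in[0,1]$ and $0\le m\le2d$, we have
$\sum_kw_{m,k}\beta_k(x)=x^m$. In particular, $\sum_k\beta_k(x)=1$.
\end{lemma}
\begin{proof}
This classical identity is proved in Appendix~\ref{app:bernstein}.
\end{proof}

\paragraph{The case used for OLS ($d=1$).}
The weight vectors for $m=0,1,2$ are $(1,1,1)$, $(0,\frac12,1)$ and
$(0,0,1)$. Hence
\begin{equation}
 \sigma_{0,1}^2=3,\qquad\sigma_{1,1}^2=\tfrac54,\qquad\sigma_{2,1}^2=1.
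 \label{eq:factors}
\end{equation}

\subsection{A Scalar Tail Bound}
\label{ssec:tail}
\begin{lemma}[Weighted Laplace sums]
\label{lem:tail}
Let $Z_1,\dots,Z_N$ be independent $\Lap(1/\eps)$ variables and let
$a\in[0,1]^N$. For every $u>0$,
\[
 \Pr\Bigl[\,\eps\Bigl|\sum_ca_cZ_c\Bigr|>2\|a\|_2\sqrt u+u\Bigr]
 \le2\exp(-u).
\]
\end{lemma}
\begin{proof}
Put $Y=\eps\sum_ca_cZ_c$ and $\nu=\|a\|_2$; we may assume $\nu>0$. For
$0<t<1$, equation~\eqref{eq:mgf} and the inequalities $1+z\le\exp(z)$ and
$t^2a_c^2\le t$ give
\[
 \E\exp(tY)=\prod_c\Bigl(1+\frac{t^2a_c^2}{1-t^2a_c^2}\Bigr)
 \le\exp\Bigl(\frac{t^2\nu^2}{1-t}\Bigr).
\]
Choose $t=\sqrt u/(\nu+\sqrt u)$. Then $t/(1-t)=\sqrt u/\nu$, so the last
exponent is $t\nu\sqrt u$, and
\begin{equation}
 \exp\bigl(-t(2\nu\sqrt u+u)\bigr)\,\E\exp(tY)
 \le\exp\bigl(-t\sqrt u\,(\nu+\sqrt u)\bigr)=\exp(-u).
 \label{eq:chernoff}
\end{equation}
By Markov's inequality the left side bounds $\Pr[Y>2\nu\sqrt u+u]$. The
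lower tail is the same because $Y$ is symmetric.
\end{proof}

\section{The PROBES Guarantee}
\label{sec:probes}

\subsection{Release and Recovery}
\paragraph{The release.}
A \emph{cell} is a pair $c=(\bm k,r)\in\{0,\dots,2d\}^p\times\{0,1\}$. Let
\[
 \phi_c(\bm x,y)=y^r(1-y)^{1-r}\prod_{j=1}^p\beta_{k_j}(x_j).
\]
For every cell, PROBES publishes
$\tilde B_c=\sum_i\phi_c(\bm x_i,y_i)+Z_c$, where the $Z_c$ are independent
$\Lap(1/\eps)$ variables.

\paragraph{The estimators.}
For $\bm m\in\{0,\dots,2d\}^p$ and $h\in\{0,1\}$, the statistic
$S=\sum_iy_i^h\prod_jx_{ij}^{m_j}$ is estimated by
\[
 \hat S=\sum_ca^S_c\tilde B_c,\qquad
 a^S_{(\bm k,r)}=r^h\prod_{j=1}^pw_{m_j,k_j}\in[0,1].
\]

\begin{theorem}[Privacy, unbiasedness and variances]
\label{thm:moments}
For all $p,d\ge1$ and $\eps>0$, the release is $\eps$-DP, and every
statistic $S$ as above satisfies
\begin{equation}
 \hat S-S=\sum_ca_c^SZ_c,\qquad
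 \|a^S\|_2^2=2^{1-h}\prod_{j=1}^p\sigma_{m_j,d}^2.
 \label{eq:error}
\end{equation}
Thus $\hat S$ is unbiased, with variance
$2^{2-h}\eps^{-2}\prod_j\sigma_{m_j,d}^2$. For the count $n$ this variance
is $4(2d+1)^p/\eps^2$.
\end{theorem}
\begin{proof}
Sums over cells factor across coordinates, so Lemma~\ref{lem:bernstein}
gives
\[
 \sum_ca_c^S\phi_c(\bm x,y)=y^h\prod_jx_j^{m_j}.
\]
Summing over records proves the first part of~\eqref{eq:error}, and
factoring $\sum_c(a^S_c)^2$ proves the second. The mean and variance follow
because the $Z_c$ are independent and centred, with variance $2/\eps^2$.
For $\bm m=\bm0$ and $h=0$ the display reads $\sum_c\phi_c=1$. As
$\phi_c\ge0$, one record changes the cell totals by exactly $1$ in
$\ell_1$-norm, so the release is a Laplace mechanism.
\end{proof}

\subsection{The High-Probability Bound}
\label{ssec:main}
From now on $d=1$. Replace each entry $S$ of $G$ and $\bm b$ by $\hat S$,
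and call the results $G+E$ and $\bm b+\bm e$. The matrix $E$ is symmetric.
Define $s$, $A$ and $\hat{\bm\theta}$ by~\eqref{eq:solve}.

\begin{table}[t]
\centering
\caption{Squared weight norms at $d=1$, from \eqref{eq:factors}
and~\eqref{eq:error}. Symmetric entries of $G$ are counted separately.}
\label{tab:weights}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc|cc}
\toprule
 & \multicolumn{4}{c|}{Entries of $G$}
 & \multicolumn{2}{c}{Entries of $\bm b$}\\
Monomial & $1$ & $x_j$ & $x_j^2$ & $x_jx_\ell$, $j\ne\ell$ & $y$ & $x_jy$\\
\midrule
Number of entries & $1$ & $2p$ & $p$ & $p(p-1)$ & $1$ & $p$\\
$\|a^S\|_2^2\,/\,3^{p-2}$ & $18$ & $15/2$ & $6$ & $25/8$ & $9$ & $15/4$\\
\bottomrule
\end{tabular}
\end{table}

Let $W_G$ be the sum of $\|a^S\|_2^2$ over the $(p+1)^2$ entries of $G$, and
let $W_b$ be the sum over the $p+1$ entries of $\bm b$. By
Table~\ref{tab:weights},
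\begin{equation}
\begin{aligned}
 W_G&=3^{p-2}\bigl(18+15p+6p+\tfrac{25}8p(p-1)\bigr)
     =\tfrac18\,3^{p-2}(25p^2+143p+144),\\
 W_b&=3^{p-2}\bigl(9+\tfrac{15}4p\bigr)=\tfrac14\,3^{p-1}(5p+12).
\end{aligned}
\label{eq:totals}
\end{equation}
The next statement is \cite[Theorem~D.2]{probes}, with the conclusions it
takes from \cite[Lemma~D.1]{probes} written out and the Frobenius bound
added.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $p\ge1$, $\eps,\rho>0$ and $0<\alpha<1$, and suppose that
$\lmin(G)\ge n\kappa>0$. Put $u=\log\bigl(2(p+1)(p+2)/\alpha\bigr)$ and
\begin{align*}
 \eta&=\frac{\sqrt{3^{p-2}(25p^2+143p+144)u/2}+(p+1)u}{\eps},\\
 q&=\frac{\sqrt{3^{p-1}(5p+12)u}+\sqrt{p+1}\,u}{\eps},
 \qquad\zeta=q+\frac{\eta}{\sqrt\kappa}.
\end{align*}
On one event of probability at least $1-\alpha$, all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\|E\|_\op\le\|E\|_F\le\eta$, $\ \|\bm e\|_2\le q$, and
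$\|\bm e-E\bm\theta\|_2\le\zeta$.
\item If $n\kappa>\eta$, then $s=\rho$ and
$\displaystyle\|\hat{\bm\theta}-\bm\theta\|_2\le
\frac{\zeta+\rho/\sqrt\kappa}{n\kappa+\rho-\eta}$.
\item If $n\kappa+\rho-\eta\ge1$, then $\|A^{-1}\|_\op\le1$.
\item If $\tau>0$ and $n\kappa\ge(1+\tau)[\eta-\rho]_+/\tau$, then
$\|A^{-1}\|_\op\le(1+\tau)\|G^{-1}\|_\op$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:error}, Lemma~\ref{lem:tail} and a union bound, all $K$
statistics satisfy
\begin{equation}
 \eps\,|\hat S-S|\le2\sqrt u\,\|a^S\|_2+u,
 \label{eq:entrywise}
\end{equation}
except with probability at most
$2K\exp(-u)=\alpha\,\frac{p+4}{2p+4}<\alpha$. Assume that they do. Take the
Euclidean norm of~\eqref{eq:entrywise} over the $(p+1)^2$ entries of $G$,
and then over the $p+1$ entries of $\bm b$. The triangle inequality
and~\eqref{eq:totals} give
\[
 \eps\|E\|_F\le2\sqrt{uW_G}+(p+1)u=\eps\eta,\qquad
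 \eps\|\bm e\|_2\le2\sqrt{uW_b}+\sqrt{p+1}\,u=\eps q.
\]
Together with $\|E\|_\op\le\|E\|_F$ and~\eqref{eq:theta}, this proves~(i).

The rest is deterministic. Let $g=\lmin(G)\ge n\kappa$. Every unit vector
$\bm v$ has $\bm v^\top(G+E)\bm v\ge g-\eta$. Since $s\ge\rho$,
\begin{equation}
 \lmin(A)\ge g+\rho-\eta\ge n\kappa+\rho-\eta,
 \label{eq:lmin}
\end{equation}
which gives~(iii). The hypothesis of~(iv) implies
$\eta-\rho\le\tau g/(1+\tau)$, so $\lmin(A)\ge g/(1+\tau)$, which is its
conclusion. Finally, if $n\kappa>\eta$, then $G+E$ is positive definite, so
$s=\rho$ and
$A(\hat{\bm\theta}-\bm\theta)=\bm e-E\bm\theta-\rho\bm\theta$.
Now (i), \eqref{eq:theta} and~\eqref{eq:lmin} give~(ii).
\end{proof}

\subsection{Discussion}
\paragraph{Comparison with the matrix proof.}
The proof in~\cite{probes} builds a recovery matrix $U_c$ for each cell and
computes matrix moment generating functions by functional calculus. It
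bounds their logarithms in the semidefinite order, applies Tropp's
inequality, estimates a trace exponential, and optimises a scalar Chernoff
exponent. It then treats $\bm e$ by a self-adjoint dilation. Of these steps,
only the scalar optimisation remains above.

\paragraph{Why the constants agree.}
The matrix proof bounds $\|\sum_cU_c^2\|_\op$ by $\sum_c\|U_c\|_F^2$, which
is our entrywise total $W_G$. It bounds $\|U_c\|_\op$ by $p+1$, which is the
Frobenius norm of the all-ones matrix. Its final thresholds therefore
contain only entrywise information, and the stated value of $u$ is large
enough to cover $2K$ one-sided tails.

\section{A Dimension-Free Logarithm}
\label{sec:refine}

The proof of Theorem~\ref{thm:main} is complete and does not use this
section. Before $u$ is fixed, our union bound has failure probability
$(p+1)(p+4)\exp(-u)$, while the matrix proof has $(4p+6)\exp(-u)$. The
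theorem does not use this difference, but a few more lines lower the
prefactor to $4$. The resulting vector inequality is of
Pinelis--Sakhanenko type~\cite{pinelis}. The use of $\cosh$ comes from that
line of work, and the moment comparison is the familiar one behind
Khintchine's inequality in Hilbert space.

\begin{proposition}[Smaller logarithmic factor]
Theorem~\ref{thm:main} remains true with $u=\log(4/\alpha)$.
\end{proposition}
\begin{proof}
Let $\bm v_c$ be Euclidean vectors, not all zero, with
$a_c:=\|\bm v_c\|_2\le1$. Put $V=\eps\sum_cZ_c\bm v_c$ and
$Y=\eps\sum_ca_cZ_c$. For an integer $k\ge0$, expand
\[
 \|V\|_2^{2k}
 =\Bigl(\eps^2\sum_{c,c'}Z_cZ_{c'}
   \langle\bm v_c,\bm v_{c'}\rangle\Bigr)^k.
\]
Each monomial in the $Z_c$ has non-negative mean, by independence and
symmetry, and $|\langle\bm v_c,\bm v_{c'}\rangle|\le a_ca_{c'}$. Hence
$\E\|V\|_2^{2k}\le\E Y^{2k}$. Summing the series of $\cosh$ gives, for
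$0<t<1$,
\[
 \E\exp(t\|V\|_2)\le2\,\E\cosh(t\|V\|_2)\le2\,\E\cosh(tY)=2\,\E\exp(tY).
\]
By Markov's inequality and~\eqref{eq:chernoff},
$\Pr[\|V\|_2>2\|a\|_2\sqrt u+u]\le2\exp(-u)$.

First take $\bm v_c=(a_c^S)_S/(p+1)$, with $S$ running over the entries of
$G$. Then $\|V\|_2=\eps\|E\|_F/(p+1)$ and $\|a\|_2=\sqrt{W_G}/(p+1)$, so
$\Pr[\|E\|_F>\eta]\le\alpha/2$. Next take
$\bm v_c=(a_c^S)_S/\sqrt{p+1}$, with $S$ running over the entries of
$\bm b$, to get $\Pr[\|\bm e\|_2>q]\le\alpha/2$. The remaining conclusions
follow from these two bounds as before.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The PROBES accuracy theorem depends on two properties of the recovery
weights: they lie in $[0,1]$, and their squared sums factor across
coordinates. Given these, a scalar Chernoff bound for each statistic yields
the theorem with its original constants, and in Frobenius norm.

The argument makes no use of the correlations between recovered statistics.
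It therefore cannot detect cancellation in $\bm e-E\bm\theta$, and it leaves
open the question raised in~\cite{probes} of tuning the ridge parameter to
the full noise covariance.

\appendix
\section{Proof of Lemma~\ref{lem:bernstein}}
\label{app:bernstein}

We use the textbook computation of the factorial moments of a binomial
variable.

\begin{proof}
Toss $2d$ independent coins, each showing heads with probability $x$, and
let $H$ be the number of heads. Then $\Pr[H=k]=\beta_k(x)$. The quantity
$w_{m,H}$ is the fraction of $m$-element sets of coins that show only heads.
Each such set shows only heads with probability $x^m$, so
$\sum_kw_{m,k}\beta_k(x)=\E\,w_{m,H}=x^m$.
\end{proof}

\end{document}
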